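# The Limit of Sample Reuse: Deterministic Zeroth-order Smooth Convex Optimization Takes Θ(d² log(1/ε)) Queries at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear interpolation turns $d+1$ function values into a gradient, and sample reuse tries to pay less. This paper determines how much a deterministic method can save. Consider convex $L$-smooth functions on $\mathbb R^d$ with a minimizer within distance $R$ of the starting point, and write $S=\sqrt{LR^2/\varepsilon}$. At high accuracy, the known bounds on the number of exact function values are $\Omega(d^2+d\log S)$ and $O(d^2\log(1+S/d))$. We prove that, for large $d$ and every $S\ge d\log d$, each deterministic method needs $\Omega(d^2\log(S/d))$ values, however it places and reuses its samples. The upper bound is therefore optimal up to an absolute constant. The proof constructs a resisting oracle that answers $d/10$ queries at a time and chooses their gradients afterwards. For Lipschitz convex functions, the same construction removes the logarithmic loss from the recent $\Omega(d^2/\log d)$ lower bound and adds a logarithmic dependence on the accuracy.

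## 1 Introduction

Zeroth-order (ZO) optimization minimizes a function from its values alone. Most ZO methods estimate a gradient from nearby samples and pass it to a first-order update. An accurate estimate by linear interpolation costs $d+1$ queries, so it is natural to recycle samples from earlier iterations.

ReLIZO, by Wang, Qin, Yang and Yan [1], follows this idea. Its main theorem (Proposition 3.3 there) gives error $O(d/k)$ after $k$ iterations on smooth convex functions. It assumes that the samples are conditioned well enough to make every gradient estimate accurate in relative error. This leaves open the best rate that can be obtained when every past sample may be reused in any way.

For $S=\sqrt{LR^2/\varepsilon}\le d$, the answer is known: $\Theta(dS)$ queries [2, 3]. For larger $S$, the hard instances of [3] stop getting harder, because $O(d^2)$ values determine a quadratic. The best known methods instead recompute $\Theta(d\log(S/d))$ gradients from scratch. At polynomially small $\varepsilon$ this leaves a gap of $\log d$, and as $\varepsilon\to0$ the gap grows to $d$. Wu et al. [4] list the high-accuracy gap as an open problem for deterministic methods. Our contributions are as follows.

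**1) We prove a lower bound with the optimal exponential rate.** After $N$ exact queries, every deterministic method has worst-case error at least
$$\frac{LR^2}{13\,d^2\log d}\exp\!\big(-CN/d^2\big).$$
Queries, memory and computation are unrestricted.

**2) We determine the rate that replaces $O(d/k)$.** The deterministic query complexity is $\Theta(d^2\log(1+S/d))$, except possibly when $d<S<d\log d$, where a factor of at most $O(\log\log d)$ remains. Linear interpolation attains this bound with no hypothesis on the samples. The new part is the lower bound. We prove the upper bound for completeness.

**3) We strengthen the nonsmooth lower bound.** For 1-Lipschitz convex functions on the unit ball, deterministic methods need $\Omega\big(d^2\log\frac1{11\varepsilon\sqrt d}\big)$ values.

## 2 Related Work

**Upper bounds.** Accelerated random search uses $O(dS)$ values [2], and finite differences achieve the same order deterministically [3, 4]. The center-of-gravity method with finite differences uses $O(d^2\log S)$. The work [5] determines the first-order complexity between these two regimes. The order of our upper bound should be credited to it.

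**Lower bounds for smooth functions.** Dorn et al. [3] prove $\Omega(d\min\{d,S\})$ and, with a separate construction, $\Omega(d\log S)$. Both hold for randomized methods. Wu et al. [4] prove $\Omega(d\min\{S,(d/\log d)^{1/3}\})$ for deterministic methods with bounded queries. They refine the resisting oracle of Nemirovski and Yudin [6] by answering a batch of queries before fixing the next hidden direction.

**Lower bounds for Lipschitz functions.** Kerger [7] proves a deterministic $\Omega(d^2/\log d)$ bound at accuracy of order $d^{-1/2}$. Zhang et al. [8] obtain near-quadratic bounds for randomized methods. Protasov's upper bound is $O(d^2\log d\,\log(1/\varepsilon))$ [9].

**Remarks.** We take the batches from [4] and the interpolation criterion from [10]. We keep a walk inside a polytope by moving orthogonally to nearly tight constraints, an idea from discrepancy theory [11, 12]. The main obstacle is that a direction has only $d$ degrees of freedom but must agree with $d^2$ or more earlier answers. Our new step is to give each query its own small correction of that direction, after removing every large cluster of nearly parallel old queries.

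## 3 The Proposed Resisting Oracle

We consider functions $f:\mathbb R^d\to\mathbb R$ under the following assumptions.

**Assumption 3.1.** $f$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R$.

**Assumption 3.2.** $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.

A deterministic method knows $d,L,R,\varepsilon$. Its queries and its output $\hat x$ are arbitrary functions of the exact values received so far. Let $\mathcal N(d,S)$ be the least number of queries that guarantees $f(\hat x)-f(x^*)\le\varepsilon$. Logarithms are natural. Throughout, $d\ge d_0$ for a sufficiently large absolute constant $d_0$.

### 3.1 Viewing the Lower Bound as an Interpolation Problem

To a triple $(x_i,f_i,g_i)$ we associate $\ell_i(y)=f_i+\langle g_i,y-x_i\rangle$. A finite family of triples is *$\mu$-consistent* if
$$f_j\ge \ell_i(x_j)+\tfrac\mu2\|g_i-g_j\|^2\qquad\text{for all }i,j. \tag{1}$$
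By [10], every such family is interpolated by a convex function on $\mathbb R^d$ with $(1/\mu)$-Lipschitz gradient: $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$. The oracle must announce $f_i$ immediately, but it may choose $g_i$ later.

The oracle works in stages $t=0,\dots,T-1$ of $n$ queries each. During stage $t$, its queries are called *new* and those of earlier stages are called *old*. Stages with the same value of $\lfloor t/E\rfloor$ form an *epoch*. The parameters are
$$n=\lfloor d/10\rfloor,\quad \beta=400/d,\quad E=\lceil d^{0.8}\rceil,\quad q=\lceil d^{0.1}\rceil,$$
$$\gamma=d^{-0.35},\quad\alpha=d^{-0.05},\quad\kappa=d^{-0.49},\quad\rho_t=e^{-\beta t},\quad m_t=e^{-\beta t-\beta E\lfloor t/E\rfloor},$$
$$\eta=e^{-4\beta T},\quad\Lambda=\log(dT),\quad\lambda=\frac{\beta\eta}8,\quad\mu_t=\frac{\lambda}{144\Lambda(1+\beta)^t}.$$

The oracle moves a center by $c_0=0$ and $c_{t+1}=c_t+\rho_ta_t$, with unit vectors $a_t$. The point $c_T$ will be the minimizer.

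It also keeps a list $\mathcal H_t$ of closed halfspaces containing $c_t$, initially empty. For $H\in\mathcal H_t$, let $\nu_H$ be its outer unit normal, and put
$$s_H=\operatorname{dist}(c_t,\partial H)/\rho_t,\qquad \Phi_t=\sum_{H\in\mathcal H_t}e^{-s_H}.$$

### 3.2 Answering the Queries above a Floor

**Removing clusters.** Each stage begins by fixing a subspace $U_t$. Let $P_t$ be the orthogonal projector onto $U_t^\perp$. For an old query $j$, put $v_j=P_t(x_j-c_t)$, and put $\hat v_j=v_j/\|v_j\|$ if $v_j\ne0$.

An old query is *live* if it belongs to the current epoch, has $v_j\neq0$, and has been charged fewer than 40 times by the rule below. Live queries $j,k$, possibly equal, are *neighbors* if $\|\hat v_j-\hat v_k\|\le3\alpha$.

At the first stage of an epoch, set
$$U_t=\operatorname{span}\{c_{t-kq}-c_t:\ k\in\mathbb Z,\ 0\le kq\le\min(t,d\log d)\}.$$
At any other stage, start from $U_t=U_{t-1}+\mathbb Ra_{t-1}$. While some live $k$ has at least $d^{0.82}$ neighbors, charge each of them once, add $v_k$ to $U_t$, and recompute all $v_j$.

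**The floor.** Let $\mathcal W_t$ be the compact convex set of affine functions $w$ satisfying
$$\|\nabla w\|\le\rho_t/q,\qquad |w(c_s)|\le\rho_s^2\quad(0\le s\le t).$$
Put $B_t(y)=\max_{w\in\mathcal W_t}w(y)$. The sets $\mathcal W_t$ decrease with $t$, and $\mathcal W_t$ contains the constant $\rho_t^2$. Hence $\rho_t^2\le B_t\le B_u$ for $u\le t$.

For $w\in\mathcal W_t$ and $e\in U_t^\perp$ with $\|e\|\le1$, define
$$\bar F_{w,e}(y)=m_t\big[w(y)+\gamma\rho_t\langle e,y-c_t\rangle\big].$$
These functions have gradients of norm at most 1. Their maximum is the floor
$$Q_t(y)=m_t\big[B_t(y)+\gamma\rho_t\|P_t(y-c_t)\|\big]\ \ge\ m_t\rho_t^2\ \ge\ \eta. \tag{2}$$

**The answers.** For old $j$, put $W_j^t=\ell_j+\frac{\mu_t}2\|g_j\|^2$. Let $\mathcal D_t$ be the convex hull of all pairs $(W_j^t,0)$ and all pairs $(\bar F_{w,e},(1,e))$. The second entries lie in $\mathbb R^{d+1}$. A new query $x_i$ receives the answer
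$$f_i=\max_{(M,\xi)\in\mathcal D_t}\Big\{M(x_i)-\tfrac{\mu_t}2\|\nabla M\|^2-\tfrac\lambda2\|\xi\|^2\Big\}. \tag{3}$$
Fix a maximizer and write it as
$$M_i=(1-\pi_i)A_i+\pi_i\bar F_i,\qquad\xi_i=\pi_i(1,e_i),\qquad\bar F_i=\bar F_{w_i,e_i}.$$
Here $\pi_i\in[0,1]$ and $A_i$ is a convex combination of the $W_j^t$. At stage 0, $\pi_i=1$ and $A_i$ is absent. If $\pi_i=0$, any admissible $w_i,e_i$ may be used.

### 3.3 Choosing the Gradients after the Batch

Let $V_t$ be the space of vectors orthogonal to all of the following:

- $U_t$ and $c_t$;
- $x_i-c_t$ and $\nabla M_i$, for every new $i$;
- $\nu_H$, for every $H\in\mathcal H_t$ with $s_H<2$.

For live $k$, project the vectors $v_j$ of its neighbors onto $V_t$. Let $\Pi_k$ be the orthogonal projector onto the span of these projections. Its rank is less than $d^{0.82}$. Define
$$\theta_k(e)=\Big(2-\frac{\|e-\hat v_k\|}\alpha\Big)_+,\qquad Z(e)=\frac{\sum_{k\text{ live}}\theta_k(e)^{100}\,\Pi_k}{\max\{1,\sum_{k\text{ live}}\theta_k(e)^{100}\}}. \tag{4}$$
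Then $0\preceq Z(e)\preceq I$, and the range of $Z(e)$ lies in $V_t$.

The oracle chooses a unit vector $a=a_t\in V_t$ such that, with $z_i=Z(e_i)a$:

- **(D1)** $\|\Pi_ka\|\le d^{-0.08}$ for every live $k$.
- **(D2)** $|\langle a-z_i,v_j\rangle|\le\kappa\|v_j\|$ for every new $i$ and every old $j$ from a stage $u\ge t-d\log d$.
- **(D3)** $|\langle a-z_i,\nabla M_i-g_j\rangle|\le4\sqrt{\Lambda/d}\,\|\nabla M_i-g_j\|$ for every new $i$ and old $j$.
- **(D4)** $\sum_{H\in\mathcal H_t}e^{-s_H}\big(\langle\nu_H,a\rangle+\langle\nu_H,a\rangle^2\big)\le4\Phi_t/d$.

It then tilts each $\bar F_i$ and assigns the gradients:
$$F_i(y)=\bar F_i(y)-4m_t\rho_t\langle a-z_i,y-c_t\rangle,$$
$$g_i=\nabla M_i+\delta_i,\qquad\delta_i=-4m_t\rho_t\pi_i(a-z_i)\in V_t. \tag{5}$$
Finally, put $b_i=\nabla w_i/\rho_t+\gamma e_i+4z_i$. The list $\mathcal H_{t+1}$ consists of $\mathcal H_t$ and the halfspaces
$$\{y:\langle a,y-c_t\rangle\ge\rho_t/2\},\qquad\{y:\langle b_i,y-c_t\rangle\le\rho_t\}\quad(i\text{ new},\ b_i\ne0). \tag{6}$$

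**Algorithm 1** Resisting oracle

```
Input: a deterministic method; the number of stages T.
1: Set c_0 = 0 and start with no triples and no halfspaces.
2: for t = 0 to T-1 do
3:     Build U_t and remove the large clusters;
4:     Answer the next n queries by Eq. 3;
5:     Choose a_t satisfying (D1)-(D4);
6:     Assign the gradients by Eq. 5;
7:     Record the halfspaces of Eq. 6 and move the center;
8: end for
9: Return an interpolant of all triples and (c_T, 0, 0).
```

### 3.4 Complexity Analysis

The first lemma says that $U_t$ stays small and that $B_t$ controls the remaining directions.

**Lemma 3.1.** *At every stage, $\dim U_t\le d/10$, and $\rho_t\|P_t(y-c_t)\|\le qB_t(y)$ for all $y$.*

Next, the oracle can always continue.

**Lemma 3.2.** *For $0\le t\le T$, the center $c_t$ lies in every $H\in\mathcal H_t$, with $s_H\ge1/2$, and $\Phi_t\le d/100$. For $t<T$, some unit vector in $V_t$ satisfies (D1)–(D4).*

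The central step is that the tilted functions stay below the floor that was in force at each old query.

**Lemma 3.3.** *If $i$ belongs to stage $t$ and $j$ to stage $u<t$, then $F_i(x_j)\le e^{-\beta/2}Q_u(x_j)$.*

This lets us maintain the interpolation conditions.

**Lemma 3.4.** *After $t$ stages, the triples are $\mu_t$-consistent. Each satisfies $\|g_i\|\le5$ and $f_i\ge\eta/2$, and $W_i^t\le0$ on the intersection of the halfspaces in $\mathcal H_t$.*

We obtain the main result.

**Theorem 3.5.** *Let $d\ge d_0$, $N\ge0$ and $L,R>0$. For every deterministic method making at most $N$ queries, some $f$ satisfying Assumptions 3.1 and 3.2 has*
$$f(\hat x)-f(x^*)\ \ge\ \frac{LR^2}{13\,d^2\log d}\exp\Big(-\frac{44000\,N}{d^2}\Big). \tag{7}$$
*If Assumption 3.2 is replaced by $G$-Lipschitz continuity of $f$, the same holds with right-hand side $\frac{GR}{11\sqrt d}\exp(-17600N/d^2)$.*

Proofs are given in Appendix A.

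### 3.5 Relationship with Linear Interpolation Methods

The following value-oracle counterpart of the bound in [5] is proved in Appendix B.

**Proposition 3.6.** *For $S\ge\sqrt{32}$, a deterministic method based on finite-difference gradients reaches accuracy $\varepsilon$ with $O(d^2\log(1+S/d))$ queries.*

**Corollary 3.7.** *Let $d\ge d_0$. If $\sqrt{32}\le S\le d$ or $S\ge d\log d$, then*
$$\mathcal N(d,S)=\Theta\big(d^2\log(1+S/d)\big),$$
*with absolute constants. For $d<S<d\log d$, it lies between $\Omega(d^2)$ and $O(d^2\log\log d)$.*

*Proof.* Eq. 7 gives $\mathcal N(d,S)\ge\frac{d^2}{44000}\log\frac{S^2}{13d^2\log d}$. For $S\ge d\log d$, the logarithm is at least $\log\frac S{13d}=\Omega(\log(1+S/d))$. In the other ranges, use [3, Theorem 2.1], which gives $\mathcal N(d,S)\ge d\min\{d,S\}/4096$ for $S\ge\sqrt{32}$. Proposition 3.6 supplies the upper bounds. □

Thus, with $O(d)$ samples in each of $k$ iterations, the attainable error is $O(LR^2/k^2)$ for $k\le d$ and $O(LR^2d^{-2}e^{-ck/d})$ afterwards. Deterministic sample reuse cannot improve the order $k/d$ of this exponent.

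The analysis in [1] also assumes a bounded initial level set. This does not affect the lower bound. Adding the known function $\frac L2(\|x\|-R)_+^2$ preserves the minimum, does not decrease any error, and at most doubles $L$. Since $f(0)-f(x^*)\le LR^2/2$, the initial level set then lies within $3R$ of $x^*$.

## 4 Conclusion, Limitations and Future Work

At high accuracy, a deterministic method needs order $d^2$ function values, on average, for each constant-factor reduction of the error. Recomputing every gradient by linear interpolation is therefore optimal in the worst case, up to a constant.

**Limitations and future work.** By fixing the seed, the theorem covers guarantees that must hold for every realization of the sampled directions. It does not cover randomized guarantees in expectation or with high probability, and we leave that case open. A factor $\log\log d$ remains for $d<S<d\log d$. The constants, especially $d_0$, are very large, so the result does not rule out practical gains from reuse.

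## A Complexity Analysis

### A.1 Proof of Lemma 3.1

An epoch has at most $nE$ queries, and each is charged at most 40 times. So at most $40nE/d^{0.82}$ clusters are removed in an epoch. Therefore
$$\dim U_t\le \frac{d\log d}{q}+E+\frac{40nE}{d^{0.82}}=O(d^{0.98})\le d/10.$$

For the second claim, take a unit vector $e\in U_t^\perp$ and put $w(y)=(\rho_t/q)\langle e,y-c_t\rangle$. It suffices to show $w\in\mathcal W_t$. The gradient bound is clear. Let $t_0$ be the first stage of the current epoch, and consider $s\le t$.

- If $s\ge t_0$, then $c_s-c_t\in U_t$, so $w(c_s)=0$.
- If $t_0-d\log d\le s<t_0$, put $s'=t_0-q\lfloor(t_0-s)/q\rfloor$. Then $w(c_{s'})=0$ and $s\le s'<s+q$. Hence $\|c_s-c_{s'}\|\le q\rho_s$ and $|w(c_s)|\le\rho_t\rho_s\le\rho_s^2$.
- If $s<t_0-d\log d$, then $\rho_t\le d^{-400}\rho_s$ and $\|c_s-c_t\|\le\rho_s/(1-e^{-\beta})\le d\rho_s$. Again $|w(c_s)|\le\rho_s^2$. □

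### A.2 Proof of Lemma 3.2

We use induction on $t$. The claims about $\mathcal H_0$ are trivial.

**Existence of the direction.** At most $e^2\Phi_t\le0.08d$ halfspaces have $s_H<2$. By Lemma 3.1, the codimension of $V_t$ is at most $0.1d+1+2n+0.08d\le d/2$.

Draw $a$ uniformly from the unit sphere of $V_t$. The standard spherical cap bound gives, for every fixed $v$ and $r>0$,
$$\Pr\big(|\langle a,v\rangle|>r\|v\|\big)\le2e^{-dr^2/4}. \tag{8}$$
The matrices $\Pi_k$ and $Z(e_i)$ do not depend on $a$. Moreover, $\langle a-z_i,v\rangle=\langle a,(I-Z(e_i))v\rangle$ and $\|I-Z(e_i)\|\le1$.

Apply Eq. 8 with $r=\kappa$ to an orthonormal basis of the range of each $\Pi_k$, and to the vectors $(I-Z(e_i))v_j$ required by (D2). There are at most $d^4$ such vectors. Since $d^{0.82}\kappa^2=d^{-0.16}$, conditions (D1) and (D2) fail with total probability at most $2d^4e^{-d^{0.02}/4}$.

With $r=4\sqrt{\Lambda/d}$, condition (D3) fails with probability at most $2n^2T(dT)^{-4}$.

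Finally, $\mathbb E\langle\nu_H,a\rangle^2\le2/d$. By Markov's inequality, $\sum_He^{-s_H}\langle\nu_H,a\rangle^2\le4\Phi_t/d$ with probability at least $1/2$.

Some $a$ therefore meets all these requirements. They are invariant under $a\mapsto-a$. Choosing the sign so that $\sum_He^{-s_H}\langle\nu_H,a\rangle\le0$ gives (D4).

**Old halfspaces.** For $H\in\mathcal H_t$, put $s'=s_H-\langle\nu_H,a\rangle$. If $s_H<2$, then $s'=s_H$, and otherwise $s'\ge1$. So $s'\ge1/2$ and $c_{t+1}\in H$. The new normalized distance is $e^\beta s'\ge s'+\beta/2$.

Using $e^x\le1+x+x^2$ for $|x|\le1$ and (D4), these halfspaces contribute at most $e^{-\beta/2}(1+4/d)\Phi_t$ to $\Phi_{t+1}$.

**New halfspaces.** By (D1), $\|z_i\|\le d^{-0.08}$, so
$$\|b_i\|\le1/q+\gamma+4d^{-0.08}\le d^{-0.07}.$$
Thus all halfspaces in Eq. 6 contain $c_{t+1}$. The first has normalized distance at least $1/2$, and the others at least $d^{0.07}-1$. Together they contribute at most 1. Consequently,
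$$\Phi_{t+1}\le e^{-196/d}\,\frac d{100}+1\le\frac d{100}.\qquad\square$$

### A.3 Proof of Lemma 3.3

Write $B=B_u(x_j)$. Since $e_i,a,z_i\in U_t^\perp$ and $w_i(x_j)\le B$,
$$F_i(x_j)\le m_t(B+\rho_tX),\qquad X=\gamma\langle e_i,v_j\rangle-4\langle a-z_i,v_j\rangle. \tag{9}$$
We always have $X\le5\|v_j\|$ and $Q_u(x_j)\ge m_uB$. Lemma 3.1 gives $\rho_t\|v_j\|\le qB$. There are four cases.

**Case 1: $t-u>d\log d$.** Here $m_t\le d^{-400}m_u$ and $B+\rho_tX\le(1+5q)B$, which proves the claim.

**Case 2: $t-u\le d\log d$, and $u$ is in an earlier epoch.** By (D2),
$$\rho_tX\le(\gamma+4\kappa)qB\le\beta EB.$$
Since $m_t\le e^{-\beta-\beta E}m_u$, we get $F_i(x_j)\le e^{-\beta}m_uB$.

In the remaining cases, $u$ is in the current epoch. Within an epoch, the subspace only grows and contains every displacement of the center. So every update of $v_j$ is an orthogonal projection, starting from $P_u(x_j-c_u)$. A charge removes the component along some $\hat v_k$ with $\|\hat v_j-\hat v_k\|\le3\alpha$. It therefore multiplies $\|v_j\|$ by at most $3\alpha$.

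**Case 3: $j$ is not live.** Either $v_j=0$ or $j$ was charged 40 times. By Lemma 3.1 at stage $u$,
$$\rho_tX\le5(3\alpha)^{40}qB\le\beta B/2.$$
The claim follows from $m_t\le e^{-\beta}m_u$.

**Case 4: $j$ is live.** We show that $X\le\gamma\|v_j\|$.

Suppose first that $\|e_i-\hat v_j\|>\alpha$. Since $\|e_i\|\le1$,
$$\gamma\big(\|v_j\|-\langle e_i,v_j\rangle\big)\ge\tfrac12\gamma\alpha^2\|v_j\|\ge4\kappa\|v_j\|,$$
and (D2) gives the bound.

Suppose instead that $\|e_i-\hat v_j\|\le\alpha$. Then $\theta_j(e_i)\ge1$, so $Z(e_i)$ is a convex combination of projectors $\Pi_k$ with $\|e_i-\hat v_k\|<2\alpha$. Each such $k$ is a neighbor of $j$. The range of $\Pi_k$ therefore contains the projection of $v_j$ onto $V_t$, which implies $\langle\Pi_ka,v_j\rangle=\langle a,v_j\rangle$. Hence $\langle a-z_i,v_j\rangle=0$, and the bound holds again.

Eq. 9 now yields
$$F_i(x_j)\le m_t\big(B+\gamma\rho_u\|P_u(x_j-c_u)\|\big)\le e^{-\beta}Q_u(x_j).\qquad\square$$

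### A.4 Proof of Lemma 3.4

Assume the lemma holds before stage $t$. Write $\mu=\mu_t$ and $\mu'=\mu_{t+1}$. Below, $i,k$ index new queries and $j$ indexes an old query.

**Values and gradients.** In Eq. 3, choose a pair $(\bar F_{w,e},(1,e))$ attaining $Q_t(x_i)$. This gives
$$f_i\ge Q_t(x_i)-\mu_0/2-\lambda\ge\eta/2. \tag{10}$$
Also, $g_i=(1-\pi_i)\nabla A_i+\pi_i\nabla F_i$ and $\|\nabla F_i\|\le5$. Hence $\|g_i\|\le5$.

**The corrections are Lipschitz.** Let $\Theta(e)$ be the denominator in Eq. 4. There are at most $d^2$ live queries, so Hölder's inequality gives $\sum_{h\text{ live}}\theta_h^{99}\le d^{0.02}\Theta$. Each $\theta_h$ is $(1/\alpha)$-Lipschitz.

By the quotient rule and (D1), the derivative of $e\mapsto Z(e)a$ along any unit-speed segment has norm at most
$$2d^{-0.08}\cdot\frac{100\,d^{0.02}}\alpha=200d^{-0.01}\le1$$
almost everywhere. Thus $\|z_i-z_k\|\le\|e_i-e_k\|$.

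We also have $\pi_k\|e_i-e_k\|\le\|\pi_ie_i-\pi_ke_k\|+|\pi_i-\pi_k|\le2\|\xi_i-\xi_k\|$. Since $\|a-z_i\|\le1$,
$$\|\delta_i\|\le4\pi_i,\qquad\|\delta_i-\delta_k\|\le4\big(|\pi_i-\pi_k|+\pi_k\|e_i-e_k\|\big)\le12\|\xi_i-\xi_k\|.$$

**The penalty in Eq. 3 pays for the tilts.** Every $\delta_i$ is orthogonal to every $\nabla M_k$, and $144\mu\le\lambda$. Therefore
$$\mu'\|g_i\|^2\le\mu\|\nabla M_i\|^2+\lambda\|\xi_i\|^2, \tag{11}$$
$$\mu'\|g_i-g_k\|^2\le\mu\|\nabla M_i-\nabla M_k\|^2+\lambda\|\xi_i-\xi_k\|^2. \tag{12}$$
For $\Delta=\nabla M_i-g_j$, condition (D3) and Young's inequality give
$$\|\Delta+\delta_i\|^2\le\|\Delta\|^2+32\pi_i\sqrt{\Lambda/d}\,\|\Delta\|+16\pi_i^2\le(1+\beta)\|\Delta\|^2+17\Lambda\pi_i^2.$$
Since $\mu'(1+\beta)=\mu$ and $17\Lambda\mu'\le\lambda$,
$$\mu'\|g_i-g_j\|^2\le\mu\|\nabla M_i-g_j\|^2+\lambda\|\xi_i\|^2. \tag{13}$$

**Consistency at a new point.** Let $\Psi_i$ be the concave quadratic maximized in Eq. 3. First-order optimality implies, for all $(M,\xi)\in\mathcal D_t$,
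$$f_i\ge\Psi_i(M,\xi)+\tfrac\mu2\|\nabla M-\nabla M_i\|^2+\tfrac\lambda2\|\xi-\xi_i\|^2.$$
We have $\Psi_i(W_j^t,0)=\ell_j(x_i)$. Because $\delta_k\perp x_i-x_k$, we also have $\Psi_i(M_k,\xi_k)=\ell_k(x_i)$. Eqs. 13 and 12 now give all the inequalities in Eq. 1 whose left-hand side is $f_i$, with parameter $\mu'$.

**Consistency at an old point.** Pairs of old triples remain consistent because $\mu'\le\mu$. For new $i$, the relation $\delta_i\perp x_i-c_t$ gives
$$\ell_i=(1-\pi_i)A_i+\pi_iF_i-\tfrac\mu2\|\nabla M_i\|^2-\tfrac\lambda2\|\xi_i\|^2. \tag{14}$$
Combining this with Eq. 13,
$$\begin{aligned}\ell_i(x_j)+\tfrac{\mu'}2\|g_i-g_j\|^2\le{}&(1-\pi_i)\Big[A_i(x_j)-\mu\langle\nabla A_i,g_j\rangle+\tfrac\mu2\|g_j\|^2\Big]\\&+\pi_i\Big[F_i(x_j)-\mu\langle\nabla\bar F_i,g_j\rangle+\tfrac\mu2\|g_j\|^2\Big].\end{aligned}$$

The first bracket is affine in $A_i$. For $A_i=W_h^t$ with $h$ old, it equals $\ell_h(x_j)+\frac\mu2\|g_h-g_j\|^2$. By induction, it is therefore at most $f_j$.

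The second bracket is at most $F_i(x_j)+17.5\mu_0$. Let $u$ be the stage of $j$. Lemma 3.3, Eq. 2, and Eq. 10 at stage $u$ give
$$f_j-F_i(x_j)\ge(1-e^{-\beta/2})\eta-\lambda-\mu_0/2\ge\lambda-\mu_0/2\ge17.5\mu_0.$$
So this bracket is also at most $f_j$. The enlarged family is $\mu'$-consistent.

**Values on the halfspaces.** If $y$ lies in all the halfspaces of Eq. 6, then
$$F_i(y)=m_t\big[w_i(c_t)-4\rho_t\langle a,y-c_t\rangle+\rho_t\langle b_i,y-c_t\rangle\big]\le m_t\rho_t^2(1-2+1)=0.$$
Eqs. 11 and 14 give $W_i^{t+1}\le(1-\pi_i)A_i+\pi_iF_i$. For old queries, $W_j^{t+1}\le W_j^t$. By induction, all these functions are nonpositive on the intersection of the halfspaces in $\mathcal H_{t+1}$. □

### A.5 Proof of Theorem 3.5

Take $T=\lfloor N/n\rfloor+1$, so that $nT\ge N+1$. Append the output of the method as a further query, and pad the run to $nT$ queries. The number $\mu_T$ is fixed in advance. By rescaling arguments and values, we may therefore assume $R=\sqrt d$ and $L=1/\mu_T$.

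Run Algorithm 1. Since $a_t\perp c_t$,
$$\|c_T\|^2=\sum_{t<T}\rho_t^2\le(1-e^{-2\beta})^{-1}\le d.$$
Lemmas 3.2 and 3.4 give, for every query $i$,
$$\ell_i(c_T)+\tfrac{\mu_T}2\|g_i\|^2\le0,\qquad f_i\ge\eta/2\ge\tfrac{\mu_T}2\|g_i\|^2.$$
These are exactly the conditions for adding $(c_T,0,0)$ to the $\mu_T$-consistent family.

Let $f$ be an interpolant of the enlarged family. It satisfies both assumptions and has minimum $f(c_T)=0$. The deterministic method makes the same run on $f$, so $f(\hat x)\ge\eta/2$.

From the parameter definitions,
$$LR^2=d/\mu_T\le2.88\,d^2\Lambda e^{5\beta T},\qquad\Lambda\le2\log d+T/d\le2e^{\beta T}\log d.$$
It follows that
$$\frac{f(\hat x)}{LR^2}\ge\frac{e^{-10\beta T}}{12\,d^2\log d}.$$
Since $n\ge d/11$, we have $\beta T\le4400N/d^2+400/d$. This proves Eq. 7.

For the Lipschitz class, rescale to $R=\sqrt d$ and $G=5$, and take $f=\max\{0,\max_i\ell_i\}$. This function is convex and 5-Lipschitz, agrees with every answer, and vanishes at $c_T$. Its error at $\hat x$ is at least
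$$\frac\eta2=\frac{GR}{10\sqrt d}e^{-4\beta T}\ge\frac{GR}{11\sqrt d}e^{-17600N/d^2}.\qquad\square$$

## B Proof of Proposition 3.6

For $\sqrt{32}\le S\le d$, the deterministic finite-difference method of [3, Corollary 2.3] uses $O(dS)$ queries. Assume $S>d$, and normalize $L=R=1$, so that $\varepsilon=S^{-2}$. We use two classical facts.

- A cut through the centroid of a convex body retains at most a fraction $1-1/e<e^{-1/3}$ of its volume [13].
- If a matrix $A$ has $d$ columns and rank $d$, then $\operatorname{vol}\{v:\|Av\|_\infty\le1\}\ge2^d\det(A^\top A)^{-1/2}$ [14].

Put $\tau=S^{-20}$ and $y_0=0$. Let $C_0$ be the ball of radius 2 about the origin. Take $K=\lceil3d\log(18S/d)\rceil$ if $S\le d^2$, and $K=\lceil3d\log(8S)\rceil$ otherwise. For $k=1,\dots,K+1$:

1. Let $z_k$ be the centroid of $C_{k-1}$.
2. If $S\le d^2$, use ternary search to find a $\tau$-minimizer $x_k$ of $f$ on $[y_{k-1},z_k]$. Otherwise set $x_k=z_k$.
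3. Use $d+1$ values to compute $g_k$ with $\|g_k-\nabla f(x_k)\|\le\tau$.
4. Set $y_k=x_k-g_k$ and $C_k=\{x\in C_{k-1}:\langle g_k,x-z_k\rangle\le0\}$.

Return the best $x_k$. An exact gradient step does not increase the distance to $x^*$, so all iterates stay within $3+(K+1)\tau\le4$ of it. Each ternary search costs $O(\log d)$ values, and the total is $O(dK)$, as required.

Suppose that $r_k=f(x_k)-f(x^*)>\varepsilon$ for all $k$. Then $\|\nabla f(x_k)\|\ge\varepsilon/4$. Comparing $x_k$ with $x_k+\sqrt\tau(z_k-x_k)$ gives $\langle\nabla f(x_k),z_k-x_k\rangle\ge-26\sqrt\tau$. By convexity,
$$\langle g_k,z_k-x^*\rangle\ge r_k-26\sqrt\tau-3\tau\ge r_k/2. \tag{15}$$

If $S>d^2$, smoothness gives $\|g_k\|\le2\sqrt{r_k}$. By Eq. 15, $C_K$ contains the ball of radius $1/(4S)$ about $x^*$. Thus $\operatorname{vol}C_K/\operatorname{vol}C_0\ge(8S)^{-d}$.

If $S\le d^2$, the gradient step and the line search give
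$$r_{k+1}\le r_k-\tfrac12\|\nabla f(x_k)\|^2+\tfrac12\tau^2+\tau\le r_k-\tfrac14\|g_k\|^2.$$
Hence $\sum_{k\le K}\|g_k\|^2/r_k^2\le4\sum_{k\le K}(r_{k+1}^{-1}-r_k^{-1})\le4S^2$.

Let $A$ have the rows $2g_k^\top/r_k$ for $k\le K$, followed by the rows of $\sqrt d\,I$. By Eq. 15, $C_K\supseteq x^*+\{v:\|Av\|_\infty\le1\}$. Since $\operatorname{tr}(A^\top A)\le17S^2$, we have $\det(A^\top A)\le(17S^2/d)^d$. Together with $\operatorname{vol}C_0\le(2\sqrt{2\pi e/d})^d$, this gives $\operatorname{vol}C_K/\operatorname{vol}C_0\ge(d/(18S))^d$.

Both cases contradict $\operatorname{vol}C_K/\operatorname{vol}C_0<e^{-K/3}$. □
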